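# Optimal adaptive choice of sites for pointwise kernel regression with rough Gaussian spatial predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of an $s$-Hölder regression function at one prescribed point of $\mathbb R^N$ when the $n$ observation sites are chosen one after another in the light of the data. The predictors form a stationary Gaussian field on $\mathbb R^d$ of Matérn type with smoothness $H\in(0,1)$, and the noise is iid. The sites are distinct points of a lattice of dyadic mesh $\Delta$, or of $\mathbb R^d$ if $\Delta=0$. For Gaussian noise, the minimax rate in probability over all sampling rules and all estimators is
$$n^{-1/2}+(\psi(\Delta)/n)^{s/(2s+N)}+n^{-s/(N-d/H)},$$
the last term being present only if $HN>d$. For small $\Delta$, the order of $\psi(\Delta)$ is $\Delta^{\min(d,HN)}$ if $HN\ne d$, and $\Delta^d\log(1/\Delta)(\log\log(1/\Delta))^{N/2}$ if $HN=d$. Every slower rate is attained by an asymptotically normal local polynomial estimator. If the rule may use the responses, the central limit theorem for the Nadaraya-Watson estimator can fail as soon as the predictors are dependent on the lattice.

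*AMS Subject Classifications (2020):* 62G08, 62L05, 62M30, 60G60.

*Key words and phrases:* Nadaraya-Watson estimator, irregularly spaced spatial data, adaptive sampling, minimax rate, Gaussian random fields, hitting probabilities, asymptotic normality.

## 1 Introduction

Spatial data are often irregularly spaced because earlier measurements decided where the later ones were taken (see Thompson [17] and Diggle et al. [7]). In this work we determine how much this freedom can improve a kernel regression estimate, and what it does to the central limit theorem.

Let $(X(t))_{t\in\mathbb R^d}$ be a stationary $\mathbb R^N$-valued random field with marginal density $f$. The set of available sites is $\mathbb L=\Delta\mathbb Z^d$ for a mesh $\Delta\in\{1,\frac12,\frac14,\dots\}$, or $\mathbb L=\mathbb R^d$ for $\Delta=0$. At the $k$-th visited site $\tau_k$ we observe $X(\tau_k)$ and
$$Y_k=R(X(\tau_k),\eta_k),$$
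where $R$ is unknown and the $\eta_k$ are iid and independent of $X$. A *rule* visits at most $n$ distinct sites of $\mathbb L$. Each site is a measurable function of the previous observations and of an independent random seed. A rule is *blind* if it does not use the responses.

We estimate $r(y)=\mathbb E[R(y,\eta_1)]$ at a given point $y=x$. For $s>0$ let $p$ be the largest integer strictly less than $s$. Given a kernel $K$ and a bandwidth $b_n$, let $r_n(x)$ be the value at $x$ of the polynomial $P$ of degree at most $p$ which minimizes
$$\sum_k K\Big(\frac{X(\tau_k)-x}{b_n}\Big)\big(Y_k-P(X(\tau_k))\big)^2,$$
with $r_n(x)=0$ if the minimizer is not unique. For $s\le1$ this is the Nadaraya-Watson estimator (NWE).

El Machkouri, Fan and Reding [8] proved that, for weakly dependent predictors in this model, the NWE has the same normal limit on all deterministic regions of $\mathbb Z^d$. Only the number of sites enters the normalization. Related results are due to Biau and Cadre [2], Hallin et al. [10], Kurisu [11] and Yuan and Spindler [19]. In these works the sites do not depend on the data, and the benchmark is the rate $n^{-s/(2s+N)}$ of Stone [16]. In active regression, as in Castro et al. [6] and Bull [4], one chooses the value of the predictor itself. Here one chooses only a location, so useful values of the predictor must be searched for. Adaptive search has been studied for the minimum of Brownian motion by Calvin et al. [5], for passage times of fractional Brownian motion by Walter and Wiese [18], and on random trees by Pemantle [14].

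Our main result (Theorem 3) gives the minimax rate over all rules, for rough Gaussian predictors and Gaussian noise. On a fixed lattice no rule improves on Stone's rate. On a fine lattice the gain can be a power of $n$, and the rate can be parametric. The main step is a bound on how often an arbitrary rule can bring a Gaussian field close to a given value (Theorem 1). We know of no earlier form of these results.

Section 2 contains the statements and Section 3 an example. The lemmas and the search rule are in Section 4, and the theorems are proved in Section 5.

## 2 Main results

Let $\mathcal H_s$ be the set of functions on $\mathbb R^N$ whose partial derivatives of order at most $p$ are bounded by $1$, those of order $p$ being $(s-p)$-Hölder with constant $1$. We write $V(y)$ for the variance of $R(y,\eta_1)$ and $\preceq$ for the usual order on Hermitian matrices. We use the following assumptions.

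**(A1)** $X$ is a centered stationary Gaussian field with continuous paths. Its covariance is $\Gamma(z)=\mathbb E[X(z)X(0)^\top]=\int e^{i\omega\cdot z}S(\omega)\,d\omega$, where for some $\kappa\ge1$ and some positive $\nu\neq1$,
$$\kappa^{-1}(1+|\omega|)^{-2\nu-d}I\preceq S(\omega)\preceq\kappa(1+|\omega|)^{-2\nu-d}I .$$
We put $H=\min(\nu,1)$.

**(A2)** $K$ is a bounded probability density which vanishes outside the unit ball. Moreover $r\in\mathcal H_s$, $V$ is positive and continuous at $x$, and $\sup_{|y-x|\le1}\mathbb E|R(y,\eta_1)|^{2+\theta}<\infty$ for some $\theta>0$.

For example, (A1) holds if the coordinates of $X$ are independent Matérn fields of smoothness $\nu$. Put $\psi(0)=0$ and, for $\Delta>0$ and $L=e+\log(1/\Delta)$,
$$\psi(\Delta)=\begin{cases}\Delta^{HN}&\text{if }HN<d,\\ \Delta^d\,L\,(\log L)^{N/2}&\text{if }HN=d,\\ \Delta^d&\text{if }HN>d.\end{cases}$$
The notation $\lesssim$ hides constants which never depend on $n$, the mesh, the bandwidth or the rule. The mesh $\Delta=\Delta_n$ may vary with $n$.

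Call a site $t$ a *hit* if $|X(t)-x|\le b$, and let $Q_b$ be the number of visited hits. We first bound what any rule can find.

**Theorem 1** *Assume (A1). For every rule and every $b\in(0,1]$,*
$$\mathbb P(Q_b\ge1)\lesssim n\,b^{N-d/H}. \tag{1}$$
*If $\Delta>0$, and if $\nu<1$ or $N>d$, then also*
$$\mathbb E[Q_b]\lesssim n\,b^N/\psi(\Delta). \tag{2}$$

For a fixed cube, the hitting probability $b^{N-d/H}$ is classical (see Biermé et al. [3]). Inequality (1) says that $n$ adaptive measurements in the whole space do no better, up to a constant, than a complete inspection of $n$ unit cubes.

Next, we show that $n$ well chosen sites can do the work of $m_n\gg n$ fixed sites.

**(A3)** $b_n\to0$, $m_n$ is a power of $2^d$, $\log m_n=O(\log n)$, and
$$m_nb_n^N\to\infty,\qquad n\,b_n^{N-d/H}\to\infty,\qquad m_n\big(b_n^N+\psi(\Delta_n)\big)=o(n).$$

Let $\Phi(u)$ be the vector of monomials of degree at most $p$, with first entry $1$. Put $B=\int K\Phi\Phi^\top$ and $K_*=K\,e_1^\top B^{-1}\Phi$. Then $K_*=K$ if $s\le1$, or if $s\le2$ and $K$ is symmetric.

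**Theorem 2** *Assume (A1), (A2), (A3) and $m_nb_n^{N+2s}\to0$. There are blind rules with at most $n$ sites, depending on the law of $X$ only through $H$, such that*
$$\sqrt{m_nb_n^N}\,\big(r_n(x)-r(x)\big)\xrightarrow[n\to\infty]{\text{Law}}\mathcal N\Big(0,\frac{V(x)}{f(x)}\int K_*^2\Big).$$

For the NWE this is the limit in [8, Corollary 1], with the number of sites replaced by $m_n$. Now put
$$a_n=n^{-1/2}+\Big(\frac{\psi(\Delta_n)}n\Big)^{s/(2s+N)}+n^{-s/(N-d/H)},$$
where the last term is omitted if $HN\le d$.

**Corollary 1** *If $u_n\to0$ and $u_n/a_n\to\infty$, then $m_n$ and $b_n$ can be chosen so that (A3) holds, $m_nb_n^{N+2s}\to0$ and $(m_nb_n^N)^{-1/2}\asymp u_n$.*

Our main result is that $a_n$ cannot be improved.

**Theorem 3** *Assume (A1), with $\nu<1$ or $N>d$. Let $Y_k=r(X(\tau_k))+\eta_k$ with standard normal $\eta_k$, and put*
$$\pi_n(u)=\inf\ \sup_{r\in\mathcal H_s}\mathbb P\big(|\hat r-r(x)|>u\big),$$
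*the infimum being over all rules with at most $n$ sites and all estimators $\hat r$. For any meshes $\Delta_n$ and any $u_n>0$,*
$$\pi_n(u_n)\to1\ \text{ if }u_n/a_n\to0,\qquad \pi_n(u_n)\to0\ \text{ if }u_n/a_n\to\infty .$$

The three terms of $a_n$ come from the noise, from the number of hits that can be collected, and from the cost of finding one hit. For a region chosen independently of the data, $\mathbb E[Q_b]\lesssim nb^N$, and the same proof gives the lower bound $n^{-s/(2s+N)}$ for every mesh. The improvement is therefore due to adaptivity.

The rules are aimed at the single point $x$, and the noise is assumed independent even at close sites. We do not treat $\nu=1$, and we do not determine the optimal rate for general meshes when $\nu>1$ and $N\le d$.

The optimal rules are blind, so the responses are not needed to reach the optimal rate. Using them can destroy normality. Put $K_k=K((X(\tau_k)-x)/b_n)$ and
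$$Z_n=\sum_{k\le n}K_kY_k\Big/\Big(\sum_{k\le n}K_k^2\Big)^{1/2},\qquad 0/0=0 .$$
This is the NWE divided by its usual standard error when $V=1$.

**Theorem 4** *Assume (A1). Let $K$ be as in (A2), $b_n\to0$, $nb_n^N\to\infty$, and let $Y_k=\eta_k$ be standard normal. Consider rules which visit exactly $n$ sites.*

*(i) For a fixed mesh $\Delta>0$, $Z_n$ converges in law to $\mathcal N(0,1)$ for every sequence of rules if and only if $(X(t))_{t\in\mathbb L}$ is iid.*

*(ii) If $\Delta_n\to0$, every probability law on $\mathbb R$ is the limit law of $Z_n$ for some sequence of rules.*

Non-normality under adaptive designs is known from Lai and Wei [12]. The proof of (i) adapts the two-stage mechanism of Zhang et al. [20], and that of (ii) uses sampling to a foregone conclusion (Anscombe [1]). Here spatial dependence makes both possible with a fixed sample size and no direct control of the predictors.

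## 3 Illustration

Take $d=2$, $s=2$ and $N$ independent predictors with covariance $e^{-|z|}$. Then $H=1/2$ and the critical dimension is $N=4$. Theorem 3 gives the following rates.

| $N$ | $\Delta=1$ | $\Delta\asymp n^{-1/2}$ | $\Delta=0$ |
|---|---|---|---|
| 2 | $n^{-1/3}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| 4 | $n^{-1/4}$ | $n^{-1/2}(\log n)^{1/4}(\log\log n)^{1/2}$ | $n^{-1/2}$ |
| 6 | $n^{-1/5}$ | $n^{-2/5}$ | $n^{-1/2}$ |
| 10 | $n^{-1/7}$ | $n^{-2/7}$ | $n^{-1/3}$ |
| 20 | $n^{-1/12}$ | $n^{-1/8}$ | $n^{-1/8}$ |

No region fixed in advance beats the column $\Delta=1$, whatever its mesh. For $\Delta=0$ the rate is parametric exactly when $N\le8$.

## 4 Preliminary lemmas

Assumption (A1) is in force throughout, and $c$ denotes positive constants.

**Lemma 1**

*(i) If $0<\rho\le1$ and the finite set $F$ is at distance at least $\rho$ from $t$, then $\operatorname{Cov}(X(t)\mid X(u),u\in F)\succeq c\rho^{2\nu}I$.*

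*(ii) $\mathbb E|X(z)-X(0)|^2\lesssim|z|^{2H}$ and $\operatorname{Cov}(X(z)\mid X(0))\succeq c(1\wedge|z|)^{2H}I$.*

*(iii) $\sup_u\sum_{z\in\mathbb Z^d}\|\Gamma(z+u)\|^2\lesssim1$.*

*Proof.* Part (i) is strong local nondeterminism (Pitt [15]), and we recall the usual argument. Let $\xi=v\cdot X(t)-\sum_{u\in F}v_u\cdot X(u)$ with $|v|=1$, and put $g(\omega)=v-\sum_uv_ue^{i\omega\cdot(u-t)}$. Take a smooth $\chi(y)=\int e^{i\omega\cdot y}\hat\chi(\omega)d\omega$ supported in the open unit ball, with $\chi(0)=1$. Then $\int g(\omega)\rho^d\hat\chi(\rho\omega)d\omega=v$. By the Cauchy-Schwarz inequality,
$$1\le\kappa\operatorname{Var}(\xi)\int\rho^{2d}|\hat\chi(\rho\omega)|^2(1+|\omega|)^{2\nu+d}d\omega\lesssim\rho^{-2\nu}\operatorname{Var}(\xi).$$

The first bound in (ii) follows from $\int(1\wedge|\omega|^2|z|^2)(1+|\omega|)^{-2\nu-d}d\omega\lesssim|z|^{2H}$. The second follows from (i) if $\nu<1$. If $\nu>1$, taking imaginary parts gives
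$$\operatorname{Var}(v\cdot X(z)-v_0\cdot X(0))\gtrsim\int_{|\omega|\le1}\sin^2(\omega\cdot z)d\omega\gtrsim1\wedge|z|^2 .$$

Finally, the $\Gamma(z+u)$, $z\in\mathbb Z^d$, are the Fourier coefficients of the periodization of $e^{i\omega\cdot u}S(\omega)$, which is uniformly bounded. Parseval's identity gives (iii). □

**Lemma 2** *Let $(Z,D)$ be Gaussian in $\mathbb R^N\times\mathbb R^N$, with $\operatorname{Cov}(Z)\succeq cI$, $\mathbb ED=0$ and $\mathbb E|D|^2\le\sigma^2$. Whatever the mean of $Z$, for all $b>0$,*
$$\mathbb E\big[\mathbb 1_{|Z-x|\le b}\,e^{|D|^2/(8\sigma^2)}\big]\lesssim b^N .$$

*Proof.* Write $D=AZ_0+D'$, where $Z_0$ is $Z$ standardized and $D'$ is independent of $Z$. Then $\|A\|\le\sigma$ and $\mathbb E|D'|^2\le\sigma^2$. The exponential is at most $e^{|Z_0|^2/4}e^{|D'|^2/(4\sigma^2)}$. The second factor has mean at most $\sqrt2$, and the product of the first with the density of $Z$ is bounded. □

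In Lemma 3 and Proposition 1 we consider a rule with exactly $n$ sites in which $\tau_k$ is measurable with respect to $\mathcal F_{k-1}=\sigma(X(\tau_1),\dots,X(\tau_{k-1}))$. Given $\mathcal F_{k-1}$, the site $\tau_k$ is a constant. By induction, the law of $X$ given $\mathcal F_k$ is therefore the Gaussian law obtained by treating $\tau_1,\dots,\tau_k$ as fixed. We denote its mean by $\mu_k(t)=\mathbb E[X(t)\mid\mathcal F_k]$.

The next lemma shows that a rule cannot make $\mu_n$ much rougher than a typical path. Its second part is in the spirit of Lieb's inequalities for orthonormal functions [13].

**Lemma 3** *Let $q\ge2$. For all $z\in\mathbb R^d$,*
$$\int_{\mathbb R^d}\mathbb E|\mu_n(t+z)-\mu_n(t)|^qdt\lesssim n|z|^{Hq}. \tag{3}$$
*If $\nu<1$, $\Delta>0$ and $q(1-H)>2d$, then*
$$\Delta^{2d}\sum_{t\in\mathbb L}\ \sum_{z\in\mathbb L\setminus\{0\}}\frac{\mathbb E|\mu_n(t+z)-\mu_n(t)|^q}{|z|^{Hq+2d}}\lesssim n. \tag{4}$$

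*Proof.* Let $\xi_t$ be a fixed coordinate of $X(t+z)-X(t)$. For fixed sites $t_1,\dots,t_k$, let $\Pi_k$ be the orthogonal projection in $L^2(\mathbb P)$ onto the span of the coordinates of $X(t_1),\dots,X(t_k)$. Let $v_k(t)$ be $\|\Pi_k\xi_t\|_2^2$ evaluated at $t_i=\tau_i$.

Given $\mathcal F_{k-1}$, the $k$-th increment of the martingale $\mathbb E[\xi_t\mid\mathcal F_k]$ is Gaussian with variance $v_k-v_{k-1}$. Rosenthal's inequality [9, Theorem 2.12] bounds the $q$-th moment of a martingale, up to a constant, by the moment of order $q/2$ of its predictable variation plus the sum of the $q$-th moments of its increments. Hence
$$\mathbb E\big|\mathbb E[\xi_t\mid\mathcal F_n]\big|^q\lesssim\mathbb E\Big[v_n^{q/2}+\sum_k(v_k-v_{k-1})^{q/2}\Big]\le2\,\mathbb E\big[v_n(t)^{q/2}\big].$$
It thus suffices to prove (3) and (4) with $\|\Pi\xi_t\|_2^q$ in place of the expectation, uniformly over orthogonal projections $\Pi$ of rank at most $nN$.

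If a stationary field $(\zeta_t)$ has spectral density at most $\lambda$, then $\operatorname{Var}\int g\zeta\le(2\pi)^d\lambda\int g^2$. By duality, for every $Z\in L^2(\mathbb P)$,
$$\int\mathbb E[Z\zeta_t]^2dt\le(2\pi)^d\lambda\|Z\|_2^2. \tag{5}$$
The same holds on $\mathbb L$, with $\Delta^d\sum_t$ in place of the integral.

The spectral density of $(\xi_t)$ is $\lesssim|z|^{2H}$. Summing (5) over an orthonormal basis $(Z_l)$ of the range of $\Pi$ gives $\int\|\Pi\xi_t\|_2^2dt\lesssim n|z|^{2H}$. Since $\|\Pi\xi_t\|_2\lesssim|z|^H$, (3) follows.

For (4), the restriction of $X$ to $\mathbb L$ has spectral density $\lesssim(1+|\omega|)^{-2H-d}$ on $[-\pi/\Delta,\pi/\Delta]^d$. Split it into the bands $2^i\le1+|\omega|<2^{i+1}$, $i\ge0$. This decomposes its Gaussian space into orthogonal subspaces, with projections $P_i$. Put
$$n_i=\sum_l\|P_iZ_l\|_2^2,\qquad \gamma_i=\min\{(2^i|z|)^{1-H},(2^i|z|)^{-H}\}.$$
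Then $\sum_in_i\le nN$. The spectral density of $(P_i\xi_t)$ is $\lesssim2^{-id}|z|^{2H}\gamma_i^2$ and is supported on a set of volume $\lesssim2^{id}$. Using (5) with $P_iZ_l$, we get
$$\|\Pi P_i\xi_t\|_2\lesssim|z|^H\gamma_i,\qquad \Delta^d\sum_t\|\Pi P_i\xi_t\|_2^2\lesssim2^{-id}|z|^{2H}\gamma_i^2n_i .$$
Hölder's inequality gives $(\sum y_i)^q\lesssim\sum\gamma_i^{-q/2}y_i^q$ for $y_i\ge0$. Consequently
$$\Delta^d\sum_t\|\Pi\xi_t\|_2^q\lesssim|z|^{Hq+d}\sum_i\gamma_i^{q/2}(2^i|z|)^{-d}n_i .$$
As $q(1-H)>2d$, the coefficient of $n_i$ is at most $\min\{2^i|z|,(2^i|z|)^{-1}\}^c$. Its sum over $z$ against $\Delta^d|z|^{-d}$ is bounded, as one sees by grouping $z$ in dyadic shells. This proves (4). □

Let $U_\rho$ be the set of points at distance at most $\rho$ from a visited site. Let $O_k(t,\rho)$ be the event that $k$ is the first index with $|\tau_k-t|\le\rho$. These events partition $\{t\in U_\rho\}$, and $O_k(t,\rho)\in\mathcal F_{k-1}$. By Lemma 1,
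$$\operatorname{Cov}(X(t)\mid\mathcal F_{k-1})\succeq c(1\wedge\rho)^{2\nu}I\quad\text{on }O_k(t,\rho). \tag{6}$$

**Proposition 1** *Let $U=U_{\sqrt d}$ and $q\ge2$. For all $b>0$ and $z\in\mathbb R^d$,*
$$\mathbb E\int_U\mathbb 1_{|X(t)-x|\le b}\,dt\lesssim nb^N,\qquad \mathbb E\int_U\mathbb 1_{|X(t)-x|\le b}\,|X(t+z)-X(t)|^qdt\lesssim nb^N|z|^{Hq}.$$

*Proof.* The volume of $U$ is $\lesssim n$, so the first bound follows from (6). By (6) and Lemma 2, on $O_k(t,\sqrt d)$ the conditional mean of the second integrand given $\mathcal F_{k-1}$ is
$$\lesssim b^N\big(|z|^{Hq}+|\mu_{k-1}(t+z)-\mu_{k-1}(t)|^q\big).$$
After taking expectations over $O_k(t,\sqrt d)$, Jensen's inequality lets us replace $\mu_{k-1}$ by $\mu_n$. Sum over $k$, integrate over $t$ and apply (3). □

We now construct the search. It is a pruned dyadic refinement, as in [5, 18], carried out inside a deterministic set of $m_n$ sites.

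**Proposition 2** *Under (A3) there are blind rules with at most $n$ sites, depending on the law of $X$ only through $H$, such that for every bounded measurable $g$ vanishing outside the unit ball,*
$$\frac1{m_nb_n^N}\sum_kg\Big(\frac{X(\tau_k)-x}{b_n}\Big)\longrightarrow f(x)\int g\quad\text{in probability.}$$

*Proof.* We take $n$ large and drop it from the notation.

*Parameters.* Put
$$\varepsilon=\max\big\{1/\log n,\ m(b^N+\psi(\Delta))/n,\ (nb^{N-d/H})^{-1/2}\big\}\to0,\qquad\alpha=\varepsilon^{-1/(2N)}.$$
Let $J\ge0$ be the least integer with $m\psi(2^{-J})\le\varepsilon n$. Then $2^{-J}\ge\Delta$ and $J=O(\log n)$. If $J=0$, put $T_0=m$. If $J\ge1$, then $m\psi(2^{-J})\asymp\varepsilon n$, and we define $T_0,\dots,T_J$ and $\lambda_0,\dots,\lambda_{J-1}$ as follows.

- If $HN>d$, put $T_j=m2^{-(J-j)d}$ and $\lambda_j=\alpha(j+1)$. Then $T_j2^{-jHN}\asymp\varepsilon n2^{-j(HN-d)}$.
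- If $HN=d$, put $T_j=m2^{-(J-j)d}$ and $\lambda_j=\alpha\sqrt{\log(J+2)}$. Then $T_j2^{-jHN}\asymp\varepsilon n/(J\log^{N/2}(J+2))$.
- If $HN<d$, let $T_j$ be the least power of $2^d$ which is at least $\max\{m2^{-(J-j)d},\sqrt n\,2^{jHN}\}$, and put $\lambda_j=\alpha(J-j)$. Then $T_j2^{-jHN}\asymp\varepsilon n2^{-(J-j)(d-HN)}+\sqrt n$.

In all cases $T_J=m$, $T_j/T_{j-1}\in\{1,2^d\}$ and $T_0\to\infty$. These estimates also give, for every $c>0$,
$$T_0+\sum_{j<J}T_j2^{-jHN}\lambda_j^N\lesssim\alpha^N\varepsilon n=o(n),\qquad\sum_{j<J}e^{-c\lambda_j^2}\to0. \tag{7}$$
Moreover,
$$\sum_{j<J}\frac1{T_j\max(b,2^{-jH})^N}\to0. \tag{8}$$
Indeed, if $HN\le d$ this sum is $\lesssim J/\sqrt n$. If $HN>d$, its terms decay geometrically on both sides of the index where $2^{-jH}\asymp b$, so it is $\lesssim(\varepsilon nb^{N-d/H})^{-1}$.

*The rule.* Let $E_0$ consist of any $T_0$ points of $\mathbb Z^d$. The children of $t\in E_{j-1}$ are the points of $t+2^{-j}\{0,1\}^d$ if $T_j>T_{j-1}$, and $t$ alone otherwise. They form $E_j$. Thus $|E_j|=T_j$, the sets $E_j$ increase, and $E:=E_J\subset\mathbb L$.

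Put $G_0=E_0$. Let $G_{j+1}$ be the set of children of those $t\in G_j$ for which
$$|X(t)-x|\le b+\lambda_j2^{-jH}.$$
The rule visits $G_0,\dots,G_J$ in turn. It skips sites already seen, and it stops if it has used $n$ sites.

New sites appear only when $T_{j+1}>T_j$, and the sum of $T_j$ over such $j$ is at most $m$. Without the limit $n$, the expected number of sites is therefore
$$\lesssim T_0+mb^N+\sum_{j<J}T_j2^{-jHN}\lambda_j^N=o(n).$$
So the limit is reached with vanishing probability, and we may ignore it.

*Missed hits.* If a hit $t\in E$ is not visited, then one of its ancestors $t_j\in E_j$, $j<J$, satisfies $|X(t_j)-X(t)|>\lambda_j2^{-jH}$. Since $|t-t_j|\le\sqrt d\,2^{-j}$, Lemma 2 and (7) show that the expected number of missed hits is $\lesssim mb^N\sum_je^{-c\lambda_j^2}=o(mb^N)$.

*The sum over $E$.* It remains to treat $\sum_{t\in E}g_t$, where $g_t=g((X(t)-x)/b)$. Its mean is $mb^N(f(x)\int g+o(1))$.

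Given $t\in E$ and $j<J$, at most $3^dm/T_j$ points $t'\in E$ satisfy $2^{-j-1}\le|t-t'|<2^{-j}$. For them, Lemma 1(ii) gives
$$|\operatorname{Cov}(g_t,g_{t'})|\lesssim b^{2N}\max(b,2^{-jH})^{-N}.$$
If $|t-t'|\ge1$, the covariance matrix of $(X(t),X(t'))$ is $\succeq cI$. On such matrices the Gaussian density is a uniformly Lipschitz function of the covariance, so $|\operatorname{Cov}(g_t,g_{t'})|\lesssim b^{2N}\|\Gamma(t-t')\|$. The set $E$ is a union of $m/T_0$ translates of $E_0$. Lemma 1(iii) and the Cauchy-Schwarz inequality thus give $\sum_{t'\in E}\|\Gamma(t-t')\|\lesssim m/\sqrt{T_0}$. Altogether,
$$\frac{\operatorname{Var}\sum_{t\in E}g_t}{(mb^N)^2}\lesssim\frac1{mb^N}+\sum_{j<J}\frac1{T_j\max(b,2^{-jH})^N}+\frac1{\sqrt{T_0}},$$
which tends to zero by (8). □

## 5 Proofs of Theorems

*Proof of Theorem 1.* Condition on the seed and on all the $\eta_k$, and add sites if the rule stops early. We obtain a rule of the kind considered in Lemma 3.

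**Proof of (1).** Choose $J\ge0$ with $2^{-(J+1)H}<b\le2^{-JH}$, and put $\ell_j=b(2+2^{-(j-J)H/2})$ for $j\ge J$. Fix $u\in[0,1)^d$. If $t$ is a visited hit, let $t_j$ be the point of the grid $\mathbb G_j=u+2^{-j}\mathbb Z^d$ with $t-t_j\in[0,2^{-j})^d$. Then $t_j\in U$.

By continuity there is a first $j\ge J$ with $|X(t_j)-x|\le\ell_j$. If $j>J$, then $|X(t_{j-1})-X(t_j)|\ge\ell_{j-1}-\ell_j$. Therefore
$$\mathbb 1_{Q_b\ge1}\le\sum_{t\in\mathbb G_J\cap U}\mathbb 1_{|X(t)-x|\le3b}+\sum_{j>J}\ \sum_{z\in-2^{-j}\{0,1\}^d}\ \sum_{t\in\mathbb G_j\cap U}\mathbb 1_{|X(t)-x|\le3b}\frac{|X(t+z)-X(t)|^q}{(\ell_{j-1}-\ell_j)^q}.$$
Integration over $u$ turns a sum over $\mathbb G_j$ into $2^{jd}\int dt$. With $q=2+2d/H$, Proposition 1 gives
$$\mathbb P(Q_b\ge1)\lesssim nb^N\sum_{j\ge J}2^{jd}2^{-(j-J)Hq/2}\lesssim nb^{N-d/H}.$$

**Proof of (2).** From now on $\int dt$ stands for $\Delta^d\sum_{t\in\mathbb L}$. Put
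$$w_0=\Delta^db^{-N}\mathbb E[Q_b],\qquad w(\rho)=b^{-N}\,\mathbb E\int_{U_\rho}\mathbb 1_{|X(t)-x|\le b}\,dt .$$
The function $w$ is nondecreasing and at least $w_0$. By (6), $w(1)\lesssim n$. This proves (2) if $HN>d$.

If $HN<d$, then $\nu=H$. Each site is at distance at least $\Delta$ from the earlier ones, so by Lemma 1 it is a hit with conditional probability $\lesssim b^N\Delta^{-HN}$. This proves (2) again.

There remains the case $HN=d$, $\nu=H<1$, where we must show that $w_0\lesssim n/(L(\log L)^{N/2})$. This is immediate if $L$ is bounded, if $w_0<n/L^2$, or if $b^N>\Delta^dL^2$ (since $Q_b\le n$). So assume that $L$ is large, $w_0\ge n/L^2$ and $b^N\le\Delta^dL^2$. For a small constant $c_0$ and $\rho\in[\sqrt\Delta,1]$, put
$$M=(c_0\log L)^{1/(2H)},\qquad A_\rho=\{y:\rho^H\le|y-x|\le2\rho^H\}.$$
Then $b\le\rho^H/4$ and $\rho/M\ge\Delta$. The idea is that $w$ must be nearly constant across most scales $\rho$. This forces the rule to sample with spacing $\rho/M$ where $X\in A_\rho$.

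*Step 1: from the ball to the shell.* A Gaussian density $\phi$ with covariance $\Sigma$ satisfies $\phi(y+z)\phi(y-z)=\phi(y)^2e^{-z^\top\Sigma^{-1}z}$. If $\Sigma\succeq c\rho^{2H}I$, it follows that $\phi(y)\lesssim\phi(y+z)+\phi(y-z)$ for $|z|\le2\rho^H$. Averaging over $\frac54\rho^H\le|z|\le\frac74\rho^H$ gives $\phi(y)\lesssim\rho^{-d}\int_{A_\rho}\phi$ whenever $|y-x|\le b$. By (6),
$$w(\rho)\lesssim\rho^{-d}\,\mathbb E\int_{U_\rho}\mathbb 1_{X(t)\in A_\rho}\,dt. \tag{9}$$

*Step 2: points far from the sites.* Let $t\notin U_{\rho/M}$, and let $\phi$ be the density of $X(t)$ given $\mathcal F_n$. Its covariance is $\succeq c(\rho/M)^{2H}I$. In the associated Mahalanobis distance, any $y\in A_\rho$ is within $O(\sqrt{c_0\log L})$ of any $y'$ with $|y'-x|\le b$.

If $y$ is within $3\sqrt{\log L}$ of the mean in this distance, then $\phi(y)\le\sqrt L\,\phi(y')$, provided $c_0$ is small enough. Otherwise $\phi(y)\lesssim(M/\rho)^dL^{-4}$. Hence
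$$\rho^{-d}\,\mathbb P(X(t)\in A_\rho\mid\mathcal F_n)\lesssim\sqrt L\,b^{-N}\mathbb P(|X(t)-x|\le b\mid\mathcal F_n)+(M/\rho)^dL^{-4}.$$
The measure of $U_\rho$ is $\lesssim n\rho^d$. So (9) gives
$$w(\rho)\lesssim\tilde w(\rho)+\sqrt L\,\big(w(\rho)-w(\rho/M)\big)+nL^{-3},\qquad\tilde w(\rho):=\rho^{-d}\,\mathbb E\int_{U_{\rho/M}}\mathbb 1_{X(t)\in A_\rho}\,dt .$$
Divide by $w(\rho)\ge w_0$ and integrate against $d\rho/\rho$ over $[\sqrt\Delta,1]$. By telescoping,
$$\int\Big(1-\frac{w(\rho/M)}{w(\rho)}\Big)\frac{d\rho}\rho\le\int\log\frac{w(\rho)}{w(\rho/M)}\,\frac{d\rho}\rho\le\log M\,\log\frac{w(1)}{w_0}\lesssim\log^2L .$$
The last two terms therefore contribute $o(L)$, while the left side contributes $(L-e)/2$. Thus
$$w_0\lesssim\frac1L\int_{\sqrt\Delta}^1\tilde w(\rho)\frac{d\rho}\rho=\frac1{LM^d}\sum_{k=1}^n\mathbb E\int_{\sqrt\Delta/M}^{1/M}h^{-d}\int\mathbb 1_{O_k(t,h)}\mathbb 1_{X(t)\in A_{Mh}}\,dt\,\frac{dh}h. \tag{10}$$
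Since $M^d\asymp(\log L)^{N/2}$, it suffices to show that the sum over $k$ is $\lesssim n$.

*Step 3: counting the sites.* Let $\beta_k\in[\Delta,1]$ be the minimum of $1$ and the distance from $\tau_k$ to the earlier sites. We split the range of $h$ in three.

If $h\ge\beta_k/2$, then $\beta_k<1$, and $O_k(t,h)$ implies $h-\beta_k<|t-\tau_k|\le h$. These $t$ have measure $\lesssim\beta_kh^{d-1}$. So this range contributes $O(1)$ for each $k$.

If $h\le\beta_k/M$, every $t$ with $|t-\tau_k|\le h$ is at distance at least $\beta_k/2$ from the earlier sites. Hence $\mathbb P(X(t)\in A_{Mh}\mid\mathcal F_{k-1})\lesssim(Mh/\beta_k)^d$. This range also contributes $O(1)$.

Let $I_k\subset(\beta_k/M,\beta_k/2)$ be the remaining range. Let $B_k(h)$ be the lattice ball of center $\tau_k$ and radius $h$, and let $\theta_k(h)$ be the proportion of its points at which $X\in A_{Mh}$. This range contributes $\lesssim\mathbb E[\Theta_k]$, where $\Theta_k=\int_{I_k}\theta_k(h)\,dh/h$. Put $q=2+2d/(H(1-H))$ and
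$$\Omega_k(h)=h^{-Hq-2d}\iint_{B_k(h)^2}|X(t)-X(t')|^q\,dt\,dt' .$$
If $h,h'\in I_k$ and $h'<4^{-1/H}h$, the shells $A_{Mh}$ and $A_{Mh'}$ are at distance at least $(Mh)^H/2$. Since $h'\ge h/M$, Markov's inequality gives $\theta_k(h)\theta_k(h')\lesssim M^{d-Hq}\Omega_k(h)$. The other pairs $(h,h')$ contribute $O(\Theta_k)$ to $\Theta_k^2$. Hence
$$\Theta_k^2\lesssim\Theta_k+\Xi_k,\qquad\Xi_k:=M^{d-Hq}\log M\int_{I_k}\Omega_k(h)\frac{dh}h,$$
and so $\Theta_k\lesssim1+\Xi_k$.

Write $X=(X-\mu_n)+\mu_n$ in $\Omega_k$. Given $\mathcal F_n$, the increments of $X-\mu_n$ over $B_k(h)$ are centered Gaussian with variance $\lesssim h^{2H}$. They contribute $O(\log M)$ to $\mathbb E\int_{I_k}\Omega_k\,dh/h$.

For fixed $h$, the balls $B_k(h)$ with $\beta_k>2h$ are disjoint. So the total contribution of $\mu_n$ to $\sum_k\mathbb E\int_{I_k}\Omega_k\,dh/h$ is
$$\lesssim\mathbb E\int_0^\infty h^{-Hq-2d}\iint_{0<|z|\le2h}|\mu_n(t+z)-\mu_n(t)|^q\,dt\,dz\,\frac{dh}h\lesssim n,$$
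by (4). As $Hq>d$, we obtain $\sum_k\mathbb E[\Theta_k]\lesssim n+nM^{d-Hq}\log^2M\lesssim n$. The sum in (10) is thus $\lesssim n$, and (2) follows. □

*Proof of Theorem 2.* Use the rules of Proposition 2. Put $y_k=(X(\tau_k)-x)/b$ and $B_n=(mb^N)^{-1}\sum_kK(y_k)\Phi(y_k)\Phi(y_k)^\top$. Then $B_n\to f(x)B$ in probability, and $B$ is positive definite. With probability tending to one,
$$r_n(x)=\sum_kW_kY_k,\qquad W_k=(mb^N)^{-1}K(y_k)\,e_1^\top B_n^{-1}\Phi(y_k).$$
By Proposition 2, $\sum|W_k|=O_{\mathbb P}(1)$, $\max|W_k|=O_{\mathbb P}((mb^N)^{-1})$, and $mb^N\sum W_k^2\to\int K_*^2/f(x)$ in probability. The weights reproduce polynomials of degree $p$, so Taylor's formula gives
$$\sup_{r\in\mathcal H_s}\Big|\sum_kW_k\,r(X(\tau_k))-r(x)\Big|=O_{\mathbb P}(b^s). \tag{11}$$
This is negligible because $mb^{N+2s}\to0$.

The sites are functions of $X$. Given $X$, the variables $\sqrt{mb^N}\,W_k(Y_k-r(X(\tau_k)))$ are therefore independent and centered. Their variances add up to $V(x)\int K_*^2/f(x)+o_{\mathbb P}(1)$. Their absolute moments of order $2+\theta$ add up to $O_{\mathbb P}((mb^N)^{-\theta/2})$. Lyapunov's theorem, applied conditionally on $X$, concludes the proof. □

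*Proof of Corollary 1.* Put $b^s=\sqrt{u_na_n}$, and let $m$ be the least power of $2^d$ above $u_n^{-2}b^{-N}$. Then $mb^N\asymp u_n^{-2}$ and $mb^{N+2s}\to0$. Since $b^s/a_n\to\infty$, the definition of $a_n$ gives
$$mb^N=o(a_n^{-2})=o(n),\qquad m\psi(\Delta)\le o(1)\,a_n^{-2-N/s}\psi(\Delta)=o(n),\qquad nb^{N-d/H}\to\infty .$$
Finally $\log m=O(\log n)$, because $a_n\ge n^{-1/2}$. □

*Proof of Theorem 3.* Suppose that $u_n/a_n\to\infty$. As $a_n\to0$ and $\pi_n$ is nonincreasing, we may assume that $u_n\le1$. Apply Corollary 1 to $u_n'=\sqrt{u_na_n}$. By (11) and the estimate of $\sum W_k^2$, we have $r_n(x)-r(x)=O_{\mathbb P}(u_n')$ uniformly over $\mathcal H_s$. Hence $\pi_n(u_n)\to0$.

Suppose now that $u_n/a_n\to0$, and put $b^s=\sqrt{u_na_n}$. Fix a smooth $\chi$ supported in the unit ball, with $\chi(0)>0$. Take it so small that $r_\lambda=\lambda b^s\chi((\cdot-x)/b)$ belongs to $\mathcal H_s$ for all $\lambda\in[0,1]$ and $b\le1$. For any rule, let $P_\lambda$ be the law of the seed and the data when $r=r_\lambda$.

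By the chain rule, the Kullback-Leibler divergence of $P_0$ from $P_\lambda$ is
$$\tfrac12\,\mathbb E_0\sum_kr_\lambda(X(\tau_k))^2\lesssim b^{2s}\,\mathbb E_0[Q_b].$$
If the two experiments are built from the same seed, field and noise, their data coincide unless a hit is visited under $P_0$. By Pinsker's inequality and Theorem 1,
$$\|P_\lambda-P_0\|_{TV}\lesssim\min\Big\{\sqrt{nb^{2s}},\ \sqrt{nb^{2s+N}/\psi(\Delta)},\ nb^{N-d/H}\Big\},$$
the second entry being infinite if $\Delta=0$. Since $b^s/a_n\to0$, the entry corresponding to the largest term of $a_n$ tends to zero.

Fix an integer $l$. Since $u_n/b^s\to0$, the events $\{|\hat r-r_{i/l}(x)|\le u_n\}$, $1\le i\le l$, are disjoint for large $n$. One of them has $P_0$-probability at most $1/l$, and hence $P_{i/l}$-probability at most $1/l+o(1)$. This is uniform over rules and estimators. As $l$ is arbitrary, $\pi_n(u_n)\to1$. □

*Proof of Theorem 4.* (i) If the field is iid on $\mathbb L$, the pairs $(X(\tau_k),\eta_k)$ are iid under every rule. Then $Z_n$ is standard normal given that its denominator is positive, and this event has probability tending to one.

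Otherwise $\Gamma(z)\ne0$ for some $z\in\mathbb L\setminus\{0\}$. Let $\phi(y)$ be the conditional density at $x$ of $X(z)$ given $X(0)=y$. It is continuous and not constant, and $\mathbb E\,\phi(X(0))=f(x)$. Put $D_+=\{\phi>f(x)\}$ and $D_-=\{\phi<f(x)\}$.

Since $\Gamma$ vanishes at infinity, we can choose $t_1,\dots,t_n\in\mathbb L$ so far apart that the pairs $(X(t_i),X(t_i+z))$ are within $o(1)$ of independent pairs in total variation. We may thus treat them as independent.

Let $l=\lfloor n/4\rfloor$. First visit $n-2l$ of the $t_i$. Put $\sigma=-$ if the current sum $\sum K_kY_k$ is positive, and $\sigma=+$ otherwise. Group the remaining $t_i$ in $l$ couples $(t,t')$. For each couple visit $t$, then visit $t+z$ if $X(t)\in D_\sigma$, and $t'$ if not.

By Chebyshev's inequality, applied to each sign separately, the sums $\sum K_k^2$ of the two stages, divided by $nb^N\int K^2$, converge in probability to $v_0$ and $v_\sigma$, where
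$$v_0=\frac{f(x)}2,\qquad v_\pm=\frac{f(x)}2+\frac14\,\mathbb E\big[(\phi(X(0))-f(x))\mathbb 1_{X(0)\in D_\pm}\big].$$
Hence $Z_n$ converges in law to $(\sqrt{v_0}\,G+\sqrt{v_\sigma}\,G')/\sqrt{v_0+v_\sigma}$. Here $G$ and $G'$ are independent standard normal variables, and $\sigma$ is the sign of $-G$. Since $v_-<v_+$, this limit has a positive mean.

(ii) As $b\to0$ and $\psi(\Delta_n)\to0$, we can choose $m$ satisfying (A3) with $m/n\to\infty$. Draw $\xi$ from the desired law and run the rule of Proposition 2. Put
$$s_k=\sum_{i\le k}K_i^2,\qquad Z^{(k)}=s_k^{-1/2}\sum_{i\le k}K_i\eta_i,\qquad s^*=\sqrt{mn}\,b^N .$$
The increments of $s_k$ are bounded and $s^*\to\infty$. The final value of $s_k/s^*$ tends to infinity in probability.

Given $X$, the sequence $(Z^{(k)})$ has the law of the stationary Ornstein-Uhlenbeck process $e^{-u/2}W(e^u)$, with $W$ a Brownian motion, observed at the times $u=\log s_k$. The times above $\log s^*$ span an interval whose length tends to infinity, with gaps tending to zero. Fix $\gamma>0$. By recurrence and continuity, with probability tending to one there is a $k$ with $s_k\ge s^*$ and $|Z^{(k)}-\xi|\le\gamma$. This remains true for some sequence $\gamma_n\to0$.

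Interrupt the search at the first such $k$. Then complete the region to $n$ sites from a fixed list of $n$ sites outside $E$. The added sites increase $\sum K_i^2$ by $O_{\mathbb P}(nb^N)=o_{\mathbb P}(s^*)$. They add to the numerator a conditionally centered Gaussian variable with that variance. Therefore $Z_n-\xi\to0$ in probability. □
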